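# Model Predictive Control with Preview: Exponentially Small Regret for a Class of Nonconvex Systems under Random Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how close model predictive control (MPC) with an exact $N$-step disturbance preview comes to a clairvoyant controller that knows the whole future. The plant is nonlinear, the compact constraint sets may be nonconvex, the disturbance may be large, and each online problem is solved globally. We assume a robustly invariant terminal set, a return condition under small disturbance, and a stage cost with quadratic growth at zero disturbance. Smoothness, controllability and a rank condition are required only at the origin. If the disturbance is a Markov chain that returns uniformly to a neighbourhood of zero and has a density bounded below there, the expected regret per step decays exponentially in $N$. No second-order condition or constraint qualification is imposed along the optimal trajectory. An example shows that randomness is responsible for this rate. On one plant, the regret per step is bounded away from zero for constant disturbances, and is at least an inverse power of $N$ for adversarial disturbances and for a discrete random disturbance.

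## I. Introduction

MPC can use a preview of the disturbance by placing it in the prediction model. Monasterios and Trodden [2] analysed such a scheme for linear systems. Fang and Chen [1] treated nonlinear systems and gave terminal conditions for recursive feasibility and input-to-state stability. Their motivation was that a single optimisation should exploit the disturbance as well as reject it. This is a claim about performance, which stability does not settle. Its natural measure is the *regret*, the closed-loop cost minus the clairvoyant optimal cost. Earlier work on such performance questions falls into two groups.

The first group obtains exponential decay from curvature. It covers linear-quadratic problems [3], unconstrained linear systems with strongly convex costs [4], and systems with a linear Koopman embedding [5]. For constrained nonlinear systems, Lin et al. [6] derive an exponential regret bound from the sensitivity theory of [7]. They need uniform regularity of the optimisation problem along and near the clairvoyant trajectory, and a terminal target close to that trajectory. These conditions concern an unknown trajectory, and they are hard to secure when large disturbances create competing local minima. The exponential estimates of [8] concern feasible sets of linear systems rather than cost.

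The second group, from economic MPC, allows nonconvexity. Müller and Grüne [9] showed that MPC may postpone a good decision for ever, even for arbitrarily long horizons. Remedies include applying several inputs of each plan [9] and discounting the cost [10]. Both change the controller.

A different mechanism is known in probability. Minimisers of randomly forced mechanical Lagrangians forget their boundary data [11]–[13], and generic random max-plus matrices have a related memory loss property [14]. The closest result is that of Iturriaga, Khanin and Zhang [15]. Using nonuniform hyperbolicity, they prove almost sure exponential convergence, after a random time, for a kicked Hamilton–Jacobi equation on the torus. Their system is smooth, fully actuated and unconstrained. We borrow from [11], [12] the use of long intervals of weak forcing. Our contraction argument is different, gives a bound in expectation, and needs only continuity away from the origin.

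The contributions are as follows.

(1) Under Assumptions 1–5 below, the effect of the end of the horizon on the optimal value function is, up to an additive constant, exponentially small in expectation. The estimate is uniform over all feasible states (Theorem 1).

(2) Under the same assumptions, the scheme of [1], with exact preview and global optimisation, has expected regret at most $CT\rho^N$ over $T$ steps, where $\rho<1$ (Theorem 2). A preview of order $\log T$ therefore gives bounded expected regret.

(3) The assumption on the disturbance cannot be dropped. An independent disturbance that is exactly zero with positive probability can still give polynomial regret (Proposition 1).

Section II states the problem and a perturbation lemma. Section III proves the main results. Section IV discusses how to check the assumptions, Section V gives the example, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean or induced norm, and $\mathbb W_r=[-r,r]^q$. A function $g$ is $\Lambda$-semiconcave if $g-\Lambda|\cdot|^2/2$ is concave. We write $\operatorname{osc}g=\sup g-\inf g$. Positive constants $C,c$ may change from line to line. Suprema of Borel functions over states are universally measurable, so the expectations below are defined.

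## II. Problem Formulation

### A. Controlled plant

Consider

$$x(k+1)=f(x(k),u(k),w(k)), \tag{1}$$

with $w(k)\in\mathbb W\subset\mathbb R^q$, stage cost $l(x,u,w)$, terminal cost $V_f$ and terminal set $\mathbb X_f$. A trajectory is *admissible* if its states lie in $\mathbb X\subset\mathbb R^n$ and its inputs in $\mathbb U\subset\mathbb R^m$.

*Assumption 1.* The sets $\mathbb X,\mathbb U,\mathbb W$ are compact and contain the origin in their interiors. The functions $f$ and $l$ are continuous, are $C^2$ near $(0,0,0)$, and vanish at that point. For some $\mu>0$,
$$l(x,u,0)\ge\mu(|x|^2+|u|^2)\quad\text{on }\mathbb X\times\mathbb U.$$
The linearisation $x^+=Ax+Bu+B_ww$ at the origin has $(A,B)$ controllable.

Subtracting $l(0,0,w)$ from the stage cost changes neither decisions nor regret, so we take $l(0,0,w)=0$.

*Assumption 2.* The set $\mathbb X_f\subset\mathbb X$ is closed and contains $0$, and $V_f$ is continuous. For every $x\in\mathbb X_f$ and $w\in\mathbb W$, some $u\in\mathbb U$ gives $f(x,u,w)\in\mathbb X_f$.

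For a given disturbance sequence and $k\le M$, define

$$V_{k,M}(x)=\min\Big\{\sum_{i=k}^{M-1}l(x(i),u(i),w(i))+V_f(x(M))\Big\}, \tag{2}$$

over admissible trajectories with $x(k)=x$ and $x(M)\in\mathbb X_f$. Let $\mathcal X_{k,M}$ be the set of feasible $x$. The minimum is attained on this set, and Assumption 2 gives

$$\mathbb X_f\subset\mathcal X_{k,M}\subset\mathcal X_{k,M+1}. \tag{3}$$

*Assumption 3 (return).* There are $r_0,\Gamma>0$ and an integer $T_0$ with the following property. If $M\ge k+T_0$, $w(i)\in\mathbb W_{r_0}$ for $k\le i<k+T_0$, and $x\in\mathcal X_{k,M}$, then

1. an admissible trajectory leads from $x$ at time $k$ to $0$ at time $k+T_0$;
2. $V_{k,M}(0)\le V_{k,M}(x)+\Gamma$.

Let $l^0$ be the second-order Taylor polynomial of $l$ at the origin, which is a quadratic form. For $L\ge n$, let $K^0_L(a,b,\omega)$ be the least $l^0$-cost of steering the unconstrained linearisation from $a$ to $b$ in $L$ steps under the disturbance $\omega\in\mathbb R^{qL}$. This is a quadratic form in $(a,b,\omega)$.

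*Assumption 4 (rank).* For some $L_0\ge n$, the linear map $(a,b)\mapsto\nabla_\omega K^0_{L_0}(a,b,0)$ is injective.

*Assumption 5 (random disturbance).* The sequence $w(k)$ is a Markov chain in $\mathbb W$, possibly time-varying. There are $p,r_1>0$ and an integer $T_1$ such that, for all $k$,

1. $\mathbb P(w(k+T_1)\in\mathbb W_{r_1}\mid w(k)=w)\ge p$ for all $w\in\mathbb W$;
2. $\mathbb P(w(k+1)\in S\mid w(k)=w)\ge p\operatorname{vol}(S)$ for all $w\in\mathbb W_{r_1}$ and Borel $S\subset\mathbb W_{r_1}$.

*Remark 1.* Assumption 5 holds for independent, identically distributed disturbances with a density bounded below near zero. It also holds for stable linear filters $w^+=Fw+v$ driven by such a sequence $v$, on a compact invariant set. Away from zero the law is arbitrary, so the state may spend most of its time far from the origin.

### B. A perturbation lemma

The next lemma shows that a random linear term makes the minimiser of a nonconvex function stable on average. Its change of variables is in the spirit of the Alexandrov–Jensen argument [16, Lemma A.3].

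*Lemma 1.* Let $\Lambda\ge1$ and $\delta_0=1/(4\Lambda)$. Let $Y\subset\mathbb R^d$ be compact and convex, and let $\Omega\subset\mathbb R^d$ be open, bounded and convex. Let $g_0,g_1$ be Lipschitz and $\Lambda$-semiconcave on $Y$. Let $e$ be $C^2$, with $|\nabla e|,|\nabla^2e|\le\delta_0$ on $Y\times\Omega$. For $s\in[0,1]$, put $g_s=(1-s)g_0+sg_1$ and

$$\phi_s(\eta)=\min_{y\in Y}\{g_s(y)+y^T\eta+e(y,\eta)\},\qquad \eta\in\Omega. \tag{4}$$

Suppose that all minimisers lie in the set $Y'$ of points of $Y$ at distance at least $1$ from its boundary. Then, for each $s$, the minimiser $y_s(\eta)$ is unique for almost every $\eta$, and

$$\int_\Omega|y_1-y_0|\,d\eta\le2(8\Lambda)^{d-1}\int_Y|\nabla(g_1-g_0)|\,dy. \tag{5}$$

*Proof:* Put $g=g_1-g_0$ and $\Phi(y,\eta)=y+\nabla_\eta e(y,\eta)$. Where the Lipschitz function $\phi_s$ is differentiable, every minimiser satisfies $\Phi(y,\eta)=\nabla\phi_s(\eta)$. Since $|\Phi(y,\eta)-\Phi(y',\eta)|\ge|y-y'|/2$, the minimiser is unique there, and

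$$|y_1-y_0|\le2|\nabla(\phi_1-\phi_0)|\quad\text{a.e.} \tag{6}$$

We first show that $\phi_s$ is strongly concave. At a minimiser $y$, semiconcavity gives a vector $\lambda$ with $g_s(y+v)\le g_s(y)+\lambda^Tv+\Lambda|v|^2/2$. Since $y$ is an interior minimiser, $\lambda=-\eta-\nabla_ye(y,\eta)$. For small $h$, test (4) at $\eta+h$ with $y-h/\Lambda$. This yields

$$\phi_s(\eta+h)\le\phi_s(\eta)+\Phi(y,\eta)^Th-\Big(\frac1{2\Lambda}-\delta_0\Big)|h|^2 .$$

The bracket equals $\delta_0$. Thus the continuous function $\phi_s+\delta_0|\cdot|^2$ has a local affine support from above at every point, and so is concave.

Let $\phi_s^\nu$ be the mollification of $\phi_s$ at scale $\nu$. It is defined on the convex set $\Omega_\nu$ of points of $\Omega$ more than $\nu$ from the boundary. It satisfies $\nabla^2\phi_s^\nu\le-2\delta_0I$, and its gradient lies within $\delta_0$ of the convex set $Y'$. By the contraction principle, the equation

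$$\Phi(y,\eta)=\nabla\phi_s^\nu(\eta)$$

has a unique solution $y_s^\nu(\eta)\in Y$. This solution lies within $2\delta_0\le1/2$ of $Y'$, and is $C^1$ in $\eta$ by the implicit function theorem.

The map $y_s^\nu$ is injective, since equal values at $\eta$ and $\eta'$ imply

$$2\delta_0|\eta-\eta'|\le|\nabla\phi_s^\nu(\eta)-\nabla\phi_s^\nu(\eta')|\le\delta_0|\eta-\eta'|.$$

Its Jacobian $\mathcal J$ satisfies $(\partial_y\Phi)\mathcal J=\nabla^2\phi_s^\nu-\nabla^2_\eta e\le-\delta_0I$, with $|\partial_y\Phi|\le2$. All singular values of $\mathcal J$ are therefore at least $\delta_0/2$, and $|\mathcal J|\le(8\Lambda)^{d-1}|\det\mathcal J|$. Changing variables gives

$$\int_{\Omega_\nu}|\nabla(g\circ y_s^\nu)|\,d\eta\le(8\Lambda)^{d-1}\int_Y|\nabla g|\,dy. \tag{7}$$

As $\nu\to0$, we have $y_s^\nu\to y_s$ almost everywhere. Also $\partial_s\phi_s(\eta)=g(y_s(\eta))$ for almost every $(s,\eta)$. By bounded convergence, $\int_0^1g\circ y_s^\nu\,ds\to\phi_1-\phi_0$ in $L^1_{\rm loc}(\Omega)$. Total variation is convex and lower semicontinuous, so the right side of (7) bounds $\int_\Omega|\nabla(\phi_1-\phi_0)|$. Now use (6). ∎

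## III. MPC With Preview of a Random Disturbance

### A. The scheme and its regret

Fix an operating time $T$ and a preview length $N$. At time $k$, the controller knows $x(k)$ and $w(k),\dots,w(k+N-1)$. It finds a global minimiser of (2) with $M=\min\{k+N,T\}$ and applies the first input. This is the scheme of [1], with the horizon truncated at the end of operation.

We suppose that the first problem is feasible. By (3), all later problems are feasible, as in [1]. The regret is

$$\operatorname{Reg}_T=\sum_{k=0}^{T-1}l(x(k),u(k),w(k))+V_f(x(T))-V_{0,T}(x(0)). \tag{8}$$

### B. Optimal trajectories under small disturbance

Assumptions 1–4 are in force in this subsection. We begin with two elementary facts.

Write $z=(x,u)$. Near the origin, $|l(z,w)-l(z,0)|\le C|z||w|$, because $l(0,w)=0$. Using uniform continuity for the remaining $z$, we obtain

$$\tfrac\mu2|z|^2-C|w|^2\le l(z,w)\le C(|z|^2+|w|^2) \tag{9}$$

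for all $z\in\mathbb X\times\mathbb U$ and all small $w$. The form $l^0$ satisfies (9) everywhere, and $l^0(z,0)\ge\mu|z|^2$.

Next, controllability and the implicit function theorem give $\bar r>0$ with the following *local steering* property. If $L\ge n$ and $|a|,|b|,|w(i)|\le\bar r$, some admissible $L$-step trajectory from $a$ to $b$ has cost at most

$$C\Big(|a|^2+|b|^2+\sum_i|w(i)|^2\Big). \tag{10}$$

The constants do not depend on $L$, because pieces of lengths $n,\dots,2n-1$ can be joined at the origin. For the linearised problem, (10) holds without a smallness condition.

The next lemma is a turnpike estimate of a familiar kind (compare [17]). We need its constant to be independent of $r$.

*Lemma 2.* There is $C_1$, and for every small $r>0$ an integer $H=H(r)\ge1$, with the following property. Suppose that $k\le t-H$, $t+H\le M$, and $w(i)\in\mathbb W_r$ for $t-H\le i<t+H$. Then every optimal trajectory of (2) satisfies $|x(t)|\le C_1r$.

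*Proof:* Put $j_0=T_0+n$ and fix $j_0\le j\le H-T_0$. Let $a=x(t-j)$ and $b=x(t+j)$. We construct a competitor that is at the origin at time $t$.

If $|a|\le\bar r$, reach the origin by local steering. Otherwise use Assumption 3.1 and then local steering from $0$ to $0$. The first $T_0$ steps have bounded cost, which is at most $C|a|^2$ because $|a|>\bar r$.

If $|b|\le\bar r$, steer from $0$ at time $t$ to $b$ at time $t+j$ and continue as before. Otherwise steer to $0$ at time $t+j$ and continue optimally. By Assumption 3.2, this raises the remaining cost by at most $\Gamma\le C|b|^2$.

By optimality, the original cost on $[t-j,t+j)$ is at most $C(|a|^2+|b|^2+jr^2)$. With $S_j=\sum_{|i-t|<j}|x(i)|^2$, (9) gives $S_j\le C(S_{j+1}-S_j+jr^2)$. Hence $S_j\le\theta S_{j+1}+jr^2$, where $\theta=C/(1+C)<1$. Iteration yields

$$|x(t)|^2\le S_{j_0}\le CH\theta^{H-T_0-j_0}+r^2\sum_{i\ge0}\theta^i(j_0+i).$$

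Choose $H$ so that the first term is at most $r^2$. ∎

Let $K_L(a,b,\omega)$ be the least cost of an admissible $L$-step trajectory of (1) from $a$ to $b$ under the disturbance $\omega$.

*Lemma 3.* There are constants $\Lambda_0$, $C$ and $\theta<1$ such that the following hold for every $L\ge L_0$.

1. $|\nabla^2K_L^0|\le\Lambda_0$ and $K_L^0(a,b,0)\ge\mu|a|^2$.
2. $\varepsilon_L:=|\partial_a\partial_bK^0_L|\le C\theta^L$.
3. There are $2n$ scalar components of $\omega$ such that the mixed Hessian of $K_L^0$ in these components and $(a,b)$ has an inverse of norm at most $C$. The same holds for some $n$ components and $b$ alone.
4. For fixed $L$, $r^{-2}K_L(ra,rb,r\omega)\to K_L^0(a,b,\omega)$ in $C^2$ on bounded sets as $r\to0$.

*Proof:* 1) By (9) and (10), $|K_L^0|\le C(|a|^2+|b|^2+|\omega|^2)$ uniformly in $L$. When $\omega=0$, all stage costs are nonnegative and the first is at least $\mu|a|^2$.

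2) Take the optimal linearised trajectory for the data $(a,0,0)$. At each time $i\le L-n$, its remaining cost is at most $C|x(i)|^2$, and this cost drops by at least $\mu|x(i)|^2$ in the next step. It therefore decays geometrically, so $|x(L-n)|\le C\theta^L|a|$. By the principle of optimality,
$$\nabla_bK_L^0(a,0,0)=\nabla_bK_n^0(x(L-n),0,0),$$
which proves the claim.

3) Take the optimal linearised trajectory for $(a,b,0)$. The gradient of $K_L^0$ in the first $L_0$ disturbances equals $\nabla_\omega K^0_{L_0}(a,x(L_0),0)$. By Assumption 4, its norm is at least $c|a|$. In the same way, the gradient in the last $L_0$ disturbances has norm at least $c|b|$.

Thus at most $2qL_0$ rows of the mixed Hessian form a matrix with $2n$ columns and singular values in $[c,\Lambda_0]$. By the Cauchy–Binet formula, one of its $2n\times2n$ minors is bounded away from zero uniformly in $L$. The corresponding inverse is bounded. The same argument applies to the $n$ columns belonging to $b$.

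4) For small data, (9) and (10) show that all minimising trajectories are small. The state and input constraints are then inactive. By controllability, the equality constraints have a surjective differential, so multipliers exist and are small.

The Jacobian of the first-order optimality system is invertible at the origin, since $\nabla_z^2l(0)>0$. Hence the minimiser and its multipliers are unique $C^1$ functions of the data, and the envelope formula shows that $K_L$ is $C^2$. The multipliers vanish at the origin, so the linearised optimality system is that of $K_L^0$. Therefore $K_L^0$ is the second-order Taylor polynomial of $K_L$. ∎

### C. Theoretical analysis

For $M>k$, define

$$\Delta_{k,M}=\operatorname{diam}\big\{V_{i,M+1}(x)-V_{i,M}(x):\ i\in\{k,k+1\},\ x\in\mathcal X_{i,M}\big\}. \tag{11}$$

This quantity vanishes when one more step of preview adds the same constant to all these optimal values.

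*Theorem 1.* Under Assumptions 1–5, there are $C>0$ and $\rho\in(0,1)$ such that

$$\mathbb E\,\Delta_{k,M}\le C\rho^{M-k}\qquad\text{for all }M>k\ge0.$$

*Proof:* We use a large block length $L$ and a small amplitude $r$. They are fixed in the fourth step, and until then the constants $C,c$ do not depend on them. Put

$$\gamma=\sqrt L\,\max\{2,\ C_1,\ 16\Lambda_0\sqrt q/\mu\},$$

and let $\mathbb D\subset\mathbb R^n$ be the closed ball of radius $\gamma$ about the origin. Write $K(a,b,\omega)=r^{-2}K_L(ra,rb,r\omega)$. Let $\delta$ be the $C^2$ distance between $K$ and $K_L^0$ on $\mathbb D^2\times[-1,1]^{qL}$. By Lemma 3, we may require $\varepsilon_L\le\mu/16$ and $\delta\le\min\{1,\mu/8\}$.

**First step: calm spells.** We use the splitting construction [18]. Take $r\le r_1$ with $\pi_0=p(2r)^q<1$. At each time $i$, generate independently a coin with success probability $\pi_0$ and a uniform sample from $\mathbb W_r$. If $w(i-1)\in\mathbb W_{r_1}$ and the coin succeeds, let $w(i)$ be the sample. Otherwise draw $w(i)$ from the remaining part of the transition law, using separate randomness. By Assumption 5.2, this reproduces the chain.

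Put $L_s=2H(r)+4L$. Divide $[k+1,M)$ into as many slots of length $T_1+1+L_s$ as fit. The last $L_s$ times of a slot form a *spell* if the preceding disturbance lies in $\mathbb W_{r_1}$ and all their coins succeed. Given the earlier slots, this has probability at least $\pi=p\pi_0^{L_s}$. Number the spells $1,\dots,J$.

Changing a sample in a spell, other than its last sample, changes neither the other disturbances nor the positions of the spells. Hence these samples are independent and uniform, conditionally on the positions and on all remaining disturbances. We condition on the positions until the last step, and suppose that $J\ge1$.

**Second step: reduction to a fixed ball.** In a spell starting at time $t$, define the *cut states*

$$c_i=x(t+H+iL)/r,\qquad i=0,\dots,4.$$

By Lemma 2, all cut states lie in $\mathbb D$ along every optimal trajectory of the problems in (11). Imposing this as an additional constraint leaves those optimal values unchanged.

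For $s\in\{0,1\}$ and $\beta\in\mathbb D$, let $r^2\psi_j^s(\beta)$ be the optimal cost from $c_2=\beta$ in spell $j$ to the final time $M+s$, under the additional constraint. It is finite, because an optimal trajectory from $0\in\mathcal X_{k,M}$ satisfies that constraint and $K$ is finite on $\mathbb D^2$. It is a minimum of functions of the form $K(\beta,c_3,\omega)+\text{const}$. It is therefore $(\Lambda_0+1)$-semiconcave and Lipschitz, with a deterministic Lipschitz constant depending on $L$.

Put $\zeta_j=\psi_j^1-\psi_j^0$. Before the middle cut of the first spell, the problems with final times $M$ and $M+1$ coincide. Every number in (11) thus lies between $r^2\min\zeta_1$ and $r^2\max\zeta_1$, so

$$\Delta_{k,M}\le r^2\operatorname{osc}_{\mathbb D}\zeta_1. \tag{12}$$

Fix $j<J$, and mark the cut states of spell $j+1$ by primes. Let $\omega$ and $\omega'$ be the disturbances, divided by $r$, on the blocks from $c_2$ to $c_3$ and from $c_1'$ to $c_2'$. With $y=(c_3,c_1',c_2')$, dynamic programming gives

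$$\psi_j^s(\beta)=\min_{y\in\mathbb D^3}\big\{K(\beta,c_3,\omega)+h(c_3,c_1')+K(c_1',c_2',\omega')+\psi^s_{j+1}(c_2')\big\}. \tag{13}$$

Here, with the disturbances of the other two blocks suppressed,

$$h(c_3,c_1')=\min_{c_4,c_0'\in\mathbb D}\big\{K(c_3,c_4,\cdot)+\tilde h(c_4,c_0')+K(c_0',c_1',\cdot)\big\},$$

and $r^2\tilde h$ is the least cost between the last cut of spell $j$ and the first cut of spell $j+1$.

All large disturbances and active constraints between the two spells are contained in $\tilde h$. We use only that $\tilde h$ is lower semicontinuous and not identically $+\infty$. It follows that $h$ is Lipschitz and $(\Lambda_0+1)$-semiconcave. Neither $h$ nor $\psi^s_{j+1}$ depends on $(\omega,\omega')$.

**Third step: the minimisers are interior.** For $s\in[0,1]$, consider the minimisation in (13) with last term $(1-s)\psi^0_{j+1}+s\psi^1_{j+1}$. Let $v$ be one of the three components of a minimiser. Freeze all other optimal cut states, including those attaining $h$, $\psi_{j+1}^0$ and $\psi_{j+1}^1$. Then $v$ minimises over $\mathbb D$ a function

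$$K(v^-,\cdot,\omega^-)+(1-s)K(\cdot,v_0^+,\omega^+)+sK(\cdot,v_1^+,\omega^+),$$

where $v^-,v_0^+,v_1^+\in\mathbb D$ and $|\omega^\pm|\le\sqrt{qL}$. Comparing $v$ with $0$ and using Lemma 3, we obtain

$$\mu|v|^2\le2\big(\varepsilon_L\gamma+\Lambda_0\sqrt{qL}\big)|v|+4\delta\le\frac{\mu\gamma}4|v|+\frac\mu2 .$$

Since $\gamma\ge2$, this implies $|v|\le\gamma/2\le\gamma-1$.

**Fourth step: contraction in expectation.** By Lemma 3.3, select $n$ components of $\omega$ for the endpoint $c_3$, and $2n$ components of $\omega'$ for the endpoints $(c_1',c_2')$. Collect them in $\xi$ and condition on all other disturbance components. Then $\xi$ is uniform on $(-1,1)^{3n}$. For fixed $\beta$,

$$K_L^0(\beta,c_3,\omega)+K_L^0(c_1',c_2',\omega')=y^TG\xi+P_1(y)+P_2(\xi),$$

where $P_1,P_2$ are quadratic polynomials and $|\nabla^2P_1|\le\Lambda_0$. The matrix $G$ is block diagonal, with $|G|,|G^{-1}|\le C$. The term $P_2$ does not affect the minimisers.

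We apply Lemma 1 with $Y=\mathbb D^3$, $\eta=G\xi$, $\Omega=G(-1,1)^{3n}$, $\Lambda=3(\Lambda_0+1)$ and

$$g_s(y)=P_1(y)+h(c_3,c_1')+\psi^s_{j+1}(c_2'),\qquad s\in\{0,1\}.$$

The function $e$ is the sum of the two remainders $K-K_L^0$. Its first and second derivatives are at most $C\delta$, which is at most $\delta_0$ for small $r$. The third step verifies the condition on the minimisers. Since $\operatorname{vol}(\Omega)\ge c$, (5) gives

$$\mathbb E_\xi|y_1-y_0|\le C\gamma^{2n}\int_{\mathbb D}|\nabla\zeta_{j+1}|\qquad\text{for every }\beta\in\mathbb D. \tag{14}$$

At an interior point where $\psi_j^s$ is differentiable, its gradient is $\nabla_aK(\beta,c_3,\omega)$, evaluated at any minimiser of (13). Hence $|\nabla\zeta_j(\beta)|\le(\varepsilon_L+\delta)|y_1-y_0|$ almost everywhere. Integrating (14) over $\beta$ gives

$$\mathbb E_\xi\int_{\mathbb D}|\nabla\zeta_j|\le C(\varepsilon_L+\delta)\gamma^{3n}\int_{\mathbb D}|\nabla\zeta_{j+1}|. \tag{15}$$

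The constant $C$ is independent of $L$, of $r$, and of everything between the two spells. Moreover, $\varepsilon_L$ decays exponentially in $L$, while $\gamma^{3n}$ grows polynomially. Fix $L$ so large that $\varepsilon_L\le\mu/16$ and $C\varepsilon_L\gamma^{3n}\le1/4$. Then fix $r$ so small that $C\delta\gamma^{3n}\le1/4$ and the earlier requirements hold. The factor in (15) is now at most $1/2$.

**Last step.** Constants may now depend on $L$ and $r$. Iterating (15) yields

$$\mathbb E\Big[\int_{\mathbb D}|\nabla\zeta_1|\ \Big|\ \text{positions of the spells}\Big]\le C2^{-J}.$$

Morrey's inequality and the Lipschitz bound on $\zeta_1$ give

$$\operatorname{osc}\zeta_1\le C\|\nabla\zeta_1\|_{L^{n+1}}\le C\|\nabla\zeta_1\|_{L^1}^{1/(n+1)}.$$

Put $\vartheta=2^{-1/(n+1)}$. By (12) and Jensen's inequality, the conditional mean of $\Delta_{k,M}$ is at most $C\vartheta^J$ when $J\ge1$. When $J=0$, boundedness of the costs gives $\Delta_{k,M}\le C(M-k+1)$. Therefore

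$$\mathbb E\Delta_{k,M}\le C(M-k+1)\,\mathbb E\vartheta^J\le C(M-k+1)\big(1-\pi(1-\vartheta)\big)^{\lfloor(M-k-1)/(T_1+1+L_s)\rfloor}.$$

The right side is at most $C\rho^{M-k}$ for some $\rho<1$. ∎

We now pass to the closed loop.

*Theorem 2.* Under Assumptions 1–5, there are $C>0$ and $\rho\in(0,1)$ such that the scheme of Section III-A satisfies

$$\mathbb E\big[\sup\operatorname{Reg}_T\big]\le CT\rho^N\qquad\text{for all }N,T\ge1.$$

The supremum is over all feasible initial states and all choices among global minimisers.

*Proof:* The regret is the sum of the nonnegative losses

$$E_k=l(x(k),u(k),w(k))+V_{k+1,T}(x(k+1))-V_{k,T}(x(k)). \tag{16}$$

If $k+N\ge T$, then $E_k=0$. Otherwise, optimality of the plan gives

$$l(x(k),u(k),w(k))=V_{k,k+N}(x(k))-V_{k+1,k+N}(x(k+1)).$$

Substituting this in (16) and telescoping in the final time, we obtain

$$E_k=\sum_{M=k+N}^{T-1}\Big[(V_{k+1,M+1}-V_{k+1,M})(x(k+1))-(V_{k,M+1}-V_{k,M})(x(k))\Big].$$

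By (3), all the states are feasible for the problems shown. Hence $E_k\le\sum_{M\ge k+N}\Delta_{k,M}$, a bound that does not involve the closed-loop state. Apply Theorem 1 and sum over $k$. ∎

*Remark 2.* Faster than exponential decay is impossible in general, already for linear-quadratic problems [3]. The value of $\rho$ in our proof is governed by the probability of a spell and will usually be very close to one. It is not intended as a tuning rule.

## IV. Implementation Issues

### A. The costs and terminal conditions

The stage cost $x^TQx+u^TRu+w^TSw$ of [1] satisfies the cost conditions of Assumption 1 when $Q,R>0$. The invariance condition of [1] implies that of Assumption 2. The terminal decrease condition of [1] is not needed for the regret bound, and can be kept for stability. The controller does not use the law of the disturbance and does not detect spells.

Economic costs are also covered when they can be rotated into the assumed form. Replacing $l$ by $l+\lambda(x)-\lambda(f(x,u,w))$ and $V_f$ by $V_f+\lambda$, for a continuous storage function $\lambda$, changes neither decisions nor regret. It is enough that the rotated problem satisfies the assumptions. Dissipativity is thus required only at $w=0$.

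### B. The return and rank conditions

Assumption 3 holds if, under small disturbance, every state in $\mathbb X$ can be steered admissibly to and from the origin in $T_0$ steps. For its second part, steer from $0$ onto the optimal trajectory of $x$. One example is the chain
$$x_i^+=x_{i+1}\quad(i<n),\qquad x_n^+=\varphi(x,w)+u,$$
with $\mathbb X=[-1,1]^n$, any continuous $\varphi$, and $|u|\le1+\max|\varphi|$.

Assumption 4 is a finite matrix test. For the quadratic cost above, the optimal linearised trajectory with $\omega=0$ has a costate $\lambda(i)$ satisfying

$$x(i+1)=Ax(i)-BR^{-1}B^T\lambda(i+1),\qquad\lambda(i)=Qx(i)+A^T\lambda(i+1),$$

and $\nabla_{\omega(i)}K_L^0=2B_w^T\lambda(i+1)$. If $A$ is invertible, this is an invertible linear recursion for $(x,\lambda)$. Assumption 4 then holds with $L_0=2n$ whenever the recursion is observable from $B_w^T\lambda$.

Observability is automatic if $B_w$ has full row rank, since $\lambda(i)=\lambda(i+1)=0$ forces $x(i)=0$. The numerical example of [1] has $A$ invertible and $B_w=I$, and so passes the rank test.

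## V. Illustrative Example

Let $x=(x_1,s,v)$, and take
$$\mathbb X=\mathbb X_f=[-1,1]^3,\qquad \mathbb U=[-2,2]^3,\qquad \mathbb W=[-\tfrac12,\tfrac12]^3,$$
with $l=|x|^2+|u|^2$ and $V_f=2|x|^2+x_1s$.

Choose five distinct nonzero points $\alpha_i\in\mathbb W$, indexed by $i\in\{0,1,2,+,-\}$. Choose continuous functions $\chi_i:\mathbb W\to[0,1]$ with $\chi_i(\alpha_i)=1$, whose supports are disjoint and avoid the origin. Set

$$f=\Big(1-\sum_i\chi_i(w)\Big)\Big(\frac x2+u+w\Big)+\sum_i\chi_i(w)\big(1+\operatorname{dist}(u,Z_i),\,F_i(x,u)\big).$$

Under $\alpha_i$, the admissible inputs are exactly those in $Z_i$, and $x^+=(1,F_i(x,u))$. Put $\bar u=(\frac12,\frac12,0)$ and $\hat u=(0,\frac12,0)$. The maps $F_i=(s^+,v^+)$ are any continuous extensions into $[-1,1]^2$ of the following rules.

| Disturbance | $Z_i$ | Rule |
|---|---|---|
| $\alpha_j$, $j=0,1$ | $\{0,\bar u\}$ | $s^+=0$. The values $v=0$ and $v=1$ are swapped. The value $v=-1$ is kept by $u=0$ and sent to $j$ by $\bar u$. |
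| $\alpha_2$ | $\{0,\bar u\}$ | $s^+=0$. The input $0$ gives $v^+=1$, and $\bar u$ gives $v^+=0$. |
| $\alpha_\tau$, $\tau=\pm$ | $\{0,\pm\hat u\}$ | The input $\sigma\hat u$, $\sigma=\pm1$, gives $(s^+,v^+)=(\sigma,(1-\tau\sigma s)/4)$. The input $0$ gives $(1,1)$. |

Assumptions 1–4 hold, by Section IV and because $u=0$ keeps $\mathbb X$ invariant. The terminal conditions of [1] also hold with $u_f=0$, since $V_f(x)-V_f(x/2)\ge\frac98|x|^2$. By Theorem 2, every disturbance satisfying Assumption 5 gives exponentially small regret per step. Other disturbances behave differently.

*Proposition 1.* For this plant, with $x(0)=(1,0,-1)$, the following hold.

1. For every $N$, some constant disturbance makes the MPC satisfy $\liminf_T\operatorname{Reg}_T/T\ge1/2$.
2. For every admissible deterministic controller with $N$-step preview and every $T$, some disturbance gives $\operatorname{Reg}_T\ge\frac12\lfloor(T-1)/(N+2)\rfloor$.
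3. Let the disturbances be independent and uniform on $\{0,\alpha_+,\alpha_-\}$. For all large $N$, the MPC, with ties broken using only its available information, satisfies $\liminf_T\mathbb E\operatorname{Reg}_T/T\ge cN^{-9}$.

*Proof:* 1) We use the waiting mechanism of [9]. Take $w\equiv\alpha_0$ for even $N$ and $w\equiv\alpha_1$ for odd $N$. A plan that leaves $v=-1$ immediately ends at $v=1$. For $N\ge2$, delaying departure by one step adds $1$ to the running cost and saves $2$ in terminal cost. For $N=1$, staying saves the input cost. The MPC therefore remains at $v=-1$ until time $T-N$. It pays $v^2=1$ per step, whereas the cycle $0,1,0,\dots$ pays $1/2$ on average.

2) Use epochs consisting of $\alpha_2$ followed by $N$ or $N+1$ copies of $\alpha_0$. At $\alpha_2$, the preview does not reveal the length of the epoch. The input chosen there starts an alternating sequence of values of $v$, of that length. If the length is even, $\bar u$ is worse than $0$ by $|\bar u|^2=1/2$. If it is odd, $0$ is worse than $\bar u$ by $1-1/2$. Choose the length after seeing the input. Each epoch ending before $T$ then contributes at least $1/2$.

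3) Call a nonzero disturbance a *kick*. Between kicks the coordinates decouple, and the cost-to-go of $v$ is $\kappa v^2$ with $\kappa\in[1,2]$. At a kick, replacing the input $0$ by $\hat u$ saves at least $\frac34\kappa-\frac14>0$. Optimal plans therefore use an input $\sigma_i\hat u$ at the $i$th kick $\alpha_{\tau_i}$.

Suppose that $L_i$ zeros separate kicks $i-1$ and $i$. The coordinate $s$ starts this interval at $\sigma_{i-1}$ and has final cost $s^2+\kappa(1-\tau_i\sigma_is)^2/16$. Its cost-to-go after $j$ steps is $P_js^2-b_j\tau_i\sigma_is+\text{const}$, where $P_j\in[1,2]$ and

$$b_{L_i}=\frac\kappa8,\qquad b_j=\frac{b_{j+1}}{2(1+P_{j+1})},\qquad s_{j+1}=\frac{s_j}{2(1+P_{j+1})}+b_j\tau_i\sigma_i. \tag{17}$$

This solution respects the constraints. Up to a constant, the interval costs $-J_i\tau_i\sigma_{i-1}\sigma_i$, where $J_i=b_0$ satisfies $6^{-L_i}/8\le J_i\le4^{-L_i}/4$. If the horizon ends with a kick, $V_f$ adds the last sign $\sigma_{\rm last}$.

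Put $\ell=\lceil\log_3(2N)\rceil$, and consider the following event at time $k$.

- The disturbance $w(k-1)$ is a kick, after which $s=\sigma_0$.
- The preview begins with exactly $2\ell$ zeros, followed by a kick.
- The rest of the preview contains no run of $\ell$ zeros and ends with a kick.
- The kicks in the preview satisfy $\sigma_0\prod_i\tau_i=1$.

The sign $\sigma_0$ depends only on disturbances up to time $k+N-2$, and the excluded runs have probability at most $N3^{-\ell}\le1/2$. The event thus has probability at least $c3^{-2\ell}\ge cN^{-2}$.

On this event, taking $\sigma_i=\tau_i\sigma_{i-1}$ throughout gives $\sigma_{\rm last}=1$. Violating the $i$th relation costs $2J_i\le1/2$ and saves $2$. Since $J_1\le16^{-\ell}/4<6^{-\ell}/8$, the first relation is strictly the cheapest to violate. The MPC therefore plans $\sigma_1=-\tau_1\sigma_0$.

With probability tending to one as $T-k\to\infty$, independently of this event, an interval after the preview is long enough to force $J_i\le J_1/2$. Flipping $\sigma_1,\dots,\sigma_{i-1}$ then shows that the clairvoyant costs after the first interval, for $\sigma_1=\pm1$, differ by at most $J_1$.

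A continuation with $\sigma_1=-\tau_1\sigma_0$ thus loses at least $J_1$. A continuation with $\sigma_1=\tau_1\sigma_0$ loses at least $8J_1^2$, because by (17) the applied input differs from its optimal input by $2J_1$. The loss (16) therefore satisfies $E_k\ge J_1^2\ge6^{-4\ell}/64\ge cN^{-7}$. Multiplying by the probability of the event and averaging over $k$ proves the claim. ∎

*Remark 3.* In part 3, arbitrarily long intervals without disturbance occur, yet the regret is not exponentially small. If the atom at zero is replaced by the uniform law on any small cube about zero, Theorem 2 applies. The exponential rate therefore depends on the fluctuations within the calm intervals, which are used in (14).

## VI. Conclusions

Under Assumptions 1–5, MPC with preview approaches the clairvoyant cost exponentially fast in the preview length, without convexity and without regularity assumptions along the optimal trajectory. Small random fluctuations supply the stability of minimisers that deterministic analyses obtain from curvature. The example shows that the terminal conditions of [1] alone do not give near-optimality. The analysis requires exact preview and global solution of the online problem. Preview errors, local solvers and realistic estimates of $\rho$ remain open.
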